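\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{How Much Chernoff Information Do $k$ Levels Keep?\\
A Sharp Answer for Human--Machine Tandems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier advising a human can be modeled as a two-node tandem network in which the machine sends one of $k$ symbols. It has been argued in this model that interpretable classifiers ($k>2$) beat black boxes ($k=2$) because they deliver more Chernoff information. We determine how much $k$ levels are guaranteed to deliver. Over all conditionally independent networks with unquantized Chernoff information $c$, we find the worst-case loss up to a factor $1+o(1)$ whenever $k\to\infty$, $c\to\infty$ or $c\to0$, at any relative speeds. For fixed $k$, the guaranteed fraction is asymptotically $1-1/k$ for large $c$ and $2(k-1)/\log(1/c)$ for small $c$. For fixed $c$, the worst-case loss is asymptotically $c\log k/(6k^2)$, so the classical $k^{-2}$ law is not uniform. We also prove, for arbitrarily dependent observations, that every additional level strictly lowers the probability of error until the centralized optimum is reached.
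\end{abstract}

\section{Introduction}
\label{sec:intro}

``A wealth of information creates a poverty of attention'' \citep{Simon1971}.

A learned model that advises a person has to condense what it knows into a short message. \citet{Varshney2018} proposed to study this constraint with the tools of distributed detection. In their abstraction the machine quantizes its likelihood ratio to $k$ levels, and the human fuses the result with a private observation. Two levels stand for a black box and more levels for an interpretable model. Their main theorem asserts that the Chernoff information available to the human increases strictly with $k$. It does not say by how much, or how far a given $k$ falls short of full disclosure.

The best distribution-free answers we know of are the reverse data processing inequalities of \citet{Bhatt2021}, \citet{Pensia2023} and \citet{Kazemi2025}. They show that $k$ levels keep a fraction of order $\min\{1,k/\log(1/c)\}$ of a small divergence $c$. These results hold up to constant factors. In particular, they do not determine the loss once most of the information is kept.

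We find the worst-case loss of Chernoff information, with its leading constant, in every asymptotic regime. If the unquantized network has Chernoff information $c$, the worst-case loss is asymptotic to
\begin{equation}
\label{eq:Phi}
\Phi(k,c)=\max\left\{\log\frac{\sinh y}{y},\ c\Big(1-\frac{\tanh z}{z}\Big)\right\},
\qquad y=\frac{\sqrt{c(c+\log k)}}{k},\quad z=\frac{\max\{\log(1/c),0\}}{2(k-1)},
\end{equation}
as $k+c+1/c\to\infty$. No regularity is assumed of either node's likelihoods. The main difficulty is that Chernoff information is optimized over an order $\mu\in[0,1]$. The best order depends on the human and may approach $0$ or $1$. We therefore design the quantizer for a slightly different order, chosen so that the change of order cancels the unevenness of the quantization loss.

We also give the exact condition under which one more level helps. This part needs no conditional independence, and so it settles, in the form in which it is true, the conjecture of \citet{Varshney2018} about dependent observations. Like them, we work in the population setting and treat the number of levels only as a stylized proxy for interpretability.

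\section{Problem Setup}
\label{sec:setup}

The label is $Y\in\{0,1\}$. The machine observes $X_1$ and the human observes $X_2$, both in standard Borel spaces. Except where stated otherwise, they are conditionally independent given $Y$. The machine sends $U=\gamma(X_1)$, where $\gamma$ is measurable with at most $k\ge2$ values, and the human decides from $(U,X_2)$.

If an observation $Z$ has densities $p$ and $q$ under $Y=1$ and $Y=0$, put
\[
A_Z(\mu)=\int_{pq>0}p^\mu q^{1-\mu},\qquad C(Z)=-\log\min_{0\le\mu\le1}A_Z(\mu).
\]
Logarithms are natural. The function $A_Z$ is continuous, log-convex and at most $1$. Processing $Z$ can only increase it, and conditional independence gives $A_{U,X_2}=A_UA_{X_2}$. The Chernoff information $C(Z)$ is the best Bayesian error exponent from repeated observations of $Z$ \citep[Theorem 11.9.1]{CoverT2006}. Define
\[
C_k=\sup_\gamma C(U,X_2),\qquad C_\infty=C(X_1,X_2),\qquad \Delta(k,c)=\sup\,(C_\infty-C_k),
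\]
where the last supremum is over all networks with $C_\infty=c\in(0,\infty)$. Thus $c-\Delta(k,c)$ is the information that $k$ levels are guaranteed to keep.

Throughout we write
\[
S(x)=\frac{\sinh x}{x},\quad g=\log S,\quad \tau(x)=\frac{\tanh x}{x},\quad
L=\max\{\log(1/c),0\},\quad z=\frac{L}{2(k-1)},
\]
with $S(0)=\tau(0)=1$. The function $g$ is convex and increasing on $[0,\infty)$, and $g(x)\le\min\{x,x^2/6\}$ with asymptotic equality at $0$ and at $\infty$. Also $1-\tau(x)\sim x^2/3$ at $0$. The product formula for $\sinh$ and the partial fraction expansion of $\tanh$ show that $g(\sqrt v)$ and $1-\tau(\sqrt v)$ are concave in $v$. Hence
\begin{equation}
\label{eq:tangent}
g(x\sqrt r)\le g(x)+\tfrac12xg'(x)(r-1)\quad(r\ge0),\qquad \tfrac12xg'(x)\le g(x).
\end{equation}
Multiplying the argument by $a\ge1$ changes each of $g$, $\tau$ and $1-\tau$ by a factor of at most $a^2$.

\section{Performance Characterization}
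\label{sec:perf}

We first recast quantizer design as the choice of a codebook and give two ways of building codebooks. We then bound $\Delta$ from above and construct networks that match the bound. Finally we turn to strict improvement and the probability of error.

Let $P,Q$ be measures of mass at most $1$ with densities $p,q$, and let $t=\log(p/q)\in[-\infty,\infty]$. Put $W_\mu=p^\mu q^{1-\mu}\mathbf 1\{pq>0\}$. For $\mu\in(0,1)$ and real $a,v$, put
\[
F_a=\mu p\,e^{-(1-\mu)a}+(1-\mu)q\,e^{\mu a},\qquad
D(v)=\mu e^{(1-\mu)v}+(1-\mu)e^{-\mu v}-1 .
\]
Where $t$ is finite, $F_a=W_\mu\,(1+D(t-a))$. The function $D$ is convex with $D(0)=D'(0)=0$, and bounding $D''$ gives
\begin{equation}
\label{eq:D}
\tfrac12\mu(1-\mu)v^2e^{-|v|}\le D(v)\le\tfrac12\mu(1-\mu)v^2e^{|v|}.
\end{equation}
A \emph{codebook} is a finite set of reals, and $\min F$ is the pointwise minimum of $F_a$ over its points $a$.

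\begin{lemma}
\label{lem:code}
For $\mu\in(0,1)$, the infimum of $\sum_jP(E_j)^\mu Q(E_j)^{1-\mu}$ over partitions into at most $k$ cells equals the infimum of $\int\min F$ over codebooks of at most $k$ points. It is unchanged if the cells are required to be intervals in $t$.
\end{lemma}
\begin{proof}
We have $P(E)^\mu Q(E)^{1-\mu}=\inf_a\int_EF_a$. For given codewords, the best partition assigns each point to a minimizing codeword. Its cells can be taken to be intervals because $F_a-F_b$ changes sign once as $t$ increases.
\end{proof}
\begin{rem}
This is the standard Lloyd-type reformulation \citep{Banerjee2005}. The optimality of thresholds is classical \citep{Tsitsiklis1993}. Part (a) of the next lemma combines companding \citep{Bennett1948} with dithering \citep{Ziv1985}.
\end{rem}

\begin{lemma}
\label{lem:grid}
(a) Let $h$ be positive and continuous on a compact interval $I$, and monotone on each of two intervals covering $I$. Let $H=\log(\max h/\min h)$ and $\sigma>0$. There is a random codebook of at most $e^\sigma\int_Idt/h+6(1+H/\sigma)$ points such that, where $t\in I$,
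\[
\E\min F\le W_\mu\exp\min\Big\{g\big(\tfrac12h(t)\sqrt{\mu(1-\mu)}\big),\ \mu h(t)\Big\}.
\]
(b) For real $T$ and $n\ge1$, there are two codebooks of $n$ points satisfying, respectively,
\[
\min F\le W_\mu+\frac{2\mu}{1-\mu}\frac{p\,e^{-(1-\mu)T}}{n^2}\ \text{ on }\{t\ge T\},\qquad
\min F\le W_\mu+\frac{2(1-\mu)}{\mu}\frac{q\,e^{\mu T}}{n^2}\ \text{ on }\{t\le T\}.
\]
\end{lemma}
\begin{proof}
(a) First take a grid of constant step $h$ with a uniform random shift. For any $v$, exactly one grid point has $t-a\in[v-h/2,v+h/2)$, and this difference is uniformly distributed. So the expected minimum of $1+D(t-a)$ is at most
\[
\min_v\Big[\mu e^{(1-\mu)v}S\big(\tfrac{(1-\mu)h}2\big)+(1-\mu)e^{-\mu v}S\big(\tfrac{\mu h}2\big)\Big]
=S\big(\tfrac{(1-\mu)h}2\big)^\mu S\big(\tfrac{\mu h}2\big)^{1-\mu}.
\]
The two claimed bounds follow from concavity of $g(\sqrt{\cdot})$ and from $g(x)\le x$. The best grid point is one of the two neighbors of $t$, so an interval $I'$ needs at most $|I'|/h+3$ points. For general $h$, cut $I$ into at most $2(1+H/\sigma)$ intervals on which $h$ varies by a factor of at most $e^\sigma$, and use the smallest step on each.

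(b) Take $v_j=j/n$ and $a_j=T-\frac2{1-\mu}\log v_j$ for $1\le j\le n$. Put $v=e^{-(1-\mu)(t-T)/2}\in[0,1]$ and choose $j$ with $0\le v_j-v\le1/n$. Then
\[
F_{a_j}-W_\mu=p\,e^{-(1-\mu)T}v_j^2\,\phi(v/v_j),\qquad \phi(r)=\mu+(1-\mu)r^{2/(1-\mu)}-r^2 .
\]
Since $\phi(1)=\phi'(1)=0$ and $\phi''\le4\mu/(1-\mu)$ on $[0,1]$, the first bound follows. The second is symmetric.
\end{proof}

\begin{lemma}
\label{lem:basic}
For all $k\ge2$ and $c>0$, we have $g(c/k)\le\Delta(k,c)\le c/k+\log2$.
\end{lemma}
\begin{proof}
Let $P,Q$ be the laws of $X_1$. Fix $\mu\in(0,1)$ and write $A_{X_1}(\mu)=e^{-b}$, so that $b\le c$. Use the thresholds $T_j=-b/\mu+jb/(k\mu(1-\mu))$ for $1\le j<k$. Define $w_j$ by $\int_{E_j}W_\mu=w_je^{-b}$, where $E_j$ is the $j$th cell. Then
\[
P(E_j)\le w_je^{-b+(1-\mu)T_j}\quad(j<k),\qquad Q(E_j)\le w_je^{-b-\mu T_{j-1}}\quad(j>1).
\]
Together with $Q(E_1)\le1$ and $P(E_k)\le1$, these give
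\[
A_U(\mu)\le e^{-b+b/k}\Big(w_1^\mu+w_k^{1-\mu}+\sum_{1<j<k}w_j\Big)\le2e^{c/k}A_{X_1}(\mu),
\]
because $w_1^\mu\le w_1+1-\mu$ and $w_k^{1-\mu}\le w_k+\mu$. Multiplying by $A_{X_2}(\mu)$ and taking the infimum over $\mu$ proves the upper bound.

For the lower bound, let $X_2$ be constant and let $b=g^{-1}(c)\ge c$. Give $X_1$ the densities $e^{-c\pm t/2}/(4b)$ on $[-2b,2b]$. By symmetry $C_\infty=c$. Consider a partition into $k$ intervals with centers $m_j$ and lengths $4bw_j$. Then $\sum w_j=1$ and $\sum w_jm_j=0$, so two uses of Jensen's inequality give
\[
e^cA_U(\mu)=\sum_jw_je^{(\mu-1/2)m_j}S(bw_j)\ge\exp\sum_jw_jg(bw_j)\ge S\Big(b\sum_jw_j^2\Big)\ge S(c/k).
\]
By Lemma~\ref{lem:code}, no other quantizer does better.
\end{proof}

The next three lemmas concern sequences of pairs $(k,c)$. Implied constants may depend on the sequence and on parameters that are declared fixed. When $k\to\infty$ and $H=o(k)$, letting $\sigma\to0$ slowly in Lemma~\ref{lem:grid}(a) gives a codebook of $(1+o(1))\int_I dt/h+o(k)$ points.

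\begin{lemma}
\label{lem:upper}
For any sequence of networks with $C_\infty=c$ and $k+c+1/c\to\infty$, we have $c-C_k\le(1+o(1))\Phi(k,c)$. If $c\to0$, then also $C_k\ge(1-o(1))\,c\,\tau(z)$.
\end{lemma}
\begin{proof}
We first remove the human. Let $\lambda$ minimize $A_{X_1}A_{X_2}$. After exchanging the labels if necessary, $\lambda\le1/2$. Put $\beta=A_{X_2}(\lambda)^{1/(1-\lambda)}\le1$. Log-convexity and $A_{X_2}(1)\le1$ give $A_{X_2}(\mu)\le\beta^{1-\mu}$ for $\mu\ge\lambda$. Let $P$ be the law of $X_1$ given $Y=1$, and let $Q$ be $\beta$ times its law given $Y=0$. Then
\begin{equation}
\label{eq:reduce}
\int W_\lambda=e^{-c},\qquad \int W_{1/2}\ge e^{-c},\qquad e^{-C_k}\le\int\E\min F .
\end{equation}
The last inequality holds by Lemma~\ref{lem:code} for every $\mu\in(0,1)$ with $\mu\ge\lambda$ and every random codebook of at most $k$ points.

It suffices to treat subsequences on which $\lambda$, $c$, $k$, $c/k$ and $z$ converge in $[0,\infty]$. If $c/k\to\infty$, then $\Phi\ge g(c/k)\sim c/k$ and Lemma~\ref{lem:basic} applies. So assume $c=O(k)$. Fix $\delta\in(0,1)$, which is sent to $0$ at the end. In Cases 1--4, $\lambda$ is bounded away from $0$. In Cases 5 and 6, $\lambda\to0$.

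\medskip\noindent\emph{Case 1: $c\to\infty$.} Put
\[
x=\frac{(1+\delta)c}{k},\qquad \epsilon=\frac{xg'(x)}{2c},\qquad
\mu=\frac{\lambda+\epsilon}{1+2\epsilon}\in[\lambda,\tfrac12],\qquad \eta=\mu-\lambda=(1-2\mu)\epsilon .
\]
On $I=[-c/\mu,\,c/(1-\mu)]$ define
\[
r(t)=1-(1-2\mu)t/c,\qquad h(t)=2x\sqrt{r(t)/(\mu(1-\mu))}.
\]
The affine function $r$ runs from $(1-\mu)/\mu$ to $\mu/(1-\mu)$. Hence $H=O(1)$, and integration gives $\int_Idt/h=c/x=k/(1+\delta)$. By \eqref{eq:tangent},
\begin{equation}
\label{eq:cancel}
0\le g\big(x\sqrt{r(t)}\big)\le g(x)-\eta t\qquad(t\in I).
\end{equation}
Since $W_\mu=W_\lambda e^{\eta t}$, Lemma~\ref{lem:grid}(a) gives $\E\min F\le S(x)W_\lambda$ on $I$.

Below $I$ we have $W_\mu\le W_\lambda$. Above $T=c/(1-\mu)$, inequality \eqref{eq:cancel} at $T$ gives
\[
W_\mu-S(x)W_\lambda\le W_\mu\big(1-e^{-\eta(t-T)}\big)\le p\,e^{-c}\eta\,(t-T)e^{-(t-T)/2}\le p\,e^{-c}g(x)/c .
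\]
Cover each of these tails by Lemma~\ref{lem:grid}(b) with $n=\lceil k/\sqrt c\,\rceil=o(k)$. This adds $O(e^{-c}c/k^2)$ to the integral, which is $o(e^{-c}g(x))$ because $x$ is bounded. Eventually at most $k$ points are used, and $e^{c-C_k}\le S(x)+o(g(x))$. Thus $c-C_k\le(1+o(1))(1+\delta)^2\Phi$.

\medskip\noindent\emph{Case 2: $c$ has a positive finite limit.} Here $k\to\infty$. Lemma~\ref{lem:grid}(b) with $\mu=\lambda$, $T=0$ and $n=\lfloor k/2\rfloor$ gives $c-C_k=O(k^{-2})=o(\Phi)$.

\medskip\noindent\emph{Case 3: $c\to0$ and $z=O(1)$.} Again $k\to\infty$. Take $\mu=\lambda$, and let $\pi$ be the measure with density $F_0-W_\lambda\ge0$. Its mass is at most $1-e^{-c}\le c$. Put $t_0=\sqrt c$, $t_1=L^{-1/2}$ and $n=\lceil kL^{-1/4}\rceil=o(k)$. We bound the integral of $\E\min F-W_\lambda$ over three regions.

On $|t|\le t_0$, the points $jt_0/n$ with $|j|\le n$ give $O(c/n^2)$ by \eqref{eq:D}.

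The ratio $(F_0-W_\lambda)/\max\{p,q\}$ increases as $t$ moves away from $0$. Hence $(P+Q)(|t|\ge t_1)=O(c/t_1^2)$, and on this region Lemma~\ref{lem:grid}(b) gives $O(cL/n^2)$. Both contributions so far are $O(cL^{3/2}/k^2)=o(c(1-\tau(z)))$.

On $t_0<|t|<t_1$, use the grid $\pm e^{d(j+\xi)}$, $j\in\mathbb Z$, with $d=2(1+\delta)z$ and $\xi$ uniform on $[0,1]$. At most $L/d+6\le k/(1+\delta)+6$ of its points are needed. Averaging over a window, as in Lemma~\ref{lem:grid}(a), shows that the nearest codeword $a$ satisfies
\[
\E\,(1-a/t)^2\le\min_v\big[1-2e^vS(d/2)+e^{2v}S(d)\big]=1-\tau(d/2).
\]
Since $0$ is a codeword, $|t-a|\le|t|\le t_1\to0$. So $D(t-a)\le(1+o(1))(1-a/t)^2D(t)$ by \eqref{eq:D}. As $W_\lambda D(t)$ is the density of $\pi$, this region contributes at most $(1+o(1))c(1-\tau(d/2))$.

Altogether $c-C_k\le(1+o(1))(1+\delta)^2c(1-\tau(z))$. Since $\tau(z)$ is bounded below, both claims follow.

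\medskip\noindent\emph{Case 4: $c\to0$ and $z\to\infty$.} Here $\Phi\ge(1-o(1))c$, so we need only show $C_k\ge(1-o(1))c/z$. Keep $\mu=\lambda$ and $\pi$. Put $m_0=1-\int F_0\ge0$, so that $m_0$ and the mass of $\pi$ add up to $1-e^{-c}$. By \eqref{eq:reduce},
\[
C_k\ge m_0+\int\E(F_0-\min F).
\]
Our codebooks will contain $0$, so the integrand is nonnegative. Put $t_0=\sqrt c/L$ and $t_1=z^{-1/4}$. Then $\pi(|t|\le t_0)=o(c)$ by \eqref{eq:D}.

Suppose that $\pi(t\ge t_1)\ge t_1c$. The ratio $(F_0-F_{t_1})/p$ increases with $t$, and at $t_1$ it equals $e^{-(1-\mu)t_1}D(t_1)\asymp t_1^2$. Also $P(t\ge t_1)\ge\pi(t\ge t_1)$. So the codebook $\{0,t_1\}$ makes $C_k$ at least a constant times $t_1^3c$, which is much larger than $c/z$. The case $\pi(t\le-t_1)\ge t_1c$ is symmetric.

Otherwise $m_0+\pi(t_0<|t|<t_1)\sim c$. Fix $B>0$. Join two copies of $[\log t_0-B,0]$, one for each sign, into a circle of length $(1+o(1))L$. Place $k-1$ equally spaced points on it with a uniform random rotation. Their spacing is $d\sim2z$. A point $s$ in the copy $\pm$ gives the codeword $\pm e^s$, and the last codeword is $0$. For $t_0<|t|<t_1$, at most one codeword has the form $te^v$ with $v\in[-B,\log2]$, and such a codeword occurs with intensity $dv/d$. By \eqref{eq:D}, uniformly in such $t$,
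\[
\frac{\E(F_0-\min F)}{F_0-W_\lambda}\ge\frac1d\int_{-B}^{\log2}\big(1-(1-e^v)^2-o(1)\big)\,dv\ge\frac{1-e^{-B}-o(1)}z .
\]
Integrate against $\pi$ and let $B\to\infty$.

\medskip\noindent\emph{Case 5: $\lambda\to0$ and $z\to0$.} Here $k\to\infty$ and $L=o(k)$. Put
\[
\ell=\max\{c+\log k,\ L^2/2\},\qquad x=\frac{(1+\delta)\sqrt{c\ell}}k,\qquad
\epsilon=\frac{xg'(x)}{2c},\qquad\mu=\lambda+\epsilon(1-\lambda).
\]
Then $x=O(1)$ and $g(x)\le(1+o(1))(1+\delta)^2\Phi$. Moreover $\epsilon\asymp\ell/k^2$, $\epsilon c\le g(x)$ and $\epsilon\le\mu\to0$. Define
\[
u=(1-\lambda)t-c,\qquad G(u)=\log(1-\epsilon+\epsilon e^u)-\epsilon u,\qquad
\overline W=(1-\epsilon)W_\lambda+\epsilon e^{-c}p .
\]
Then $\int\overline W=e^{-c}$, and $W_\mu=\overline We^{\epsilon c-G(u)}$ where $t$ is finite. The function $G$ is convex with $G(0)=G'(0)=0$. For small $\epsilon$ we have $G''\ge\epsilon/100$ on $[-3,3]$, and
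\begin{equation}
\label{eq:G}
\frac{\epsilon\min\{u^2,9\}}{200}\le G(u)\le|u|,\qquad G(u)\ge\epsilon(|u|-2)\quad(u\le0).
\end{equation}
Let $\ell'=c+L+\log(1/\mu)$. Apply Lemma~\ref{lem:grid}(a) with
\[
I=\Big[-\frac{\ell'}\mu,\ \frac{c+2L}{1-\lambda}\Big],\qquad \rho=\delta c+\frac{G(u)}\epsilon,\qquad
h=\max\Big\{2x\sqrt{\frac\rho{\mu c}},\ \frac{\epsilon\rho}\mu\Big\}.
\]
The exponent in that lemma is at most $g(x)-\epsilon c+\epsilon\rho$. Indeed, use \eqref{eq:tangent} where the first term of $h$ is the larger, and $\epsilon c\le g(x)$ where the second is. Hence
\[
\E\min F\le e^{(1+\delta)g(x)}\,\overline W\qquad\text{on }I .
\]

We now count the points. On $I$ we have $-u_0\le u\le2L$, where $u_0=(1+o(1))\ell'/\mu=O(k^3)$. So $H=O(L+\log k)=o(k)$ by \eqref{eq:G}. The first term of $h$ gives
\[
\frac{dt}h\le\frac{(1+o(1))k}{2(1+\delta)}\sqrt{\frac\mu\ell}\;\frac{du}{\sqrt\rho}.
\]
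By \eqref{eq:G}, $\int_{-3}^{2L}du/\sqrt\rho=O(1+L)=O(\sqrt\ell)$, so the range $u\ge-3$ contributes $o(k)$ to $\int dt/h$. On $u\le-3$ we have $\rho\ge|u|-2$, and there are two possibilities.
\begin{itemize}
\item If $\mu\ge k^{-1-\delta}$, then $\ell'\le(1+\delta+o(1))\ell$. As $\int_{-u_0}^{-3} du/\sqrt\rho\le2\sqrt{u_0}$, the contribution is at most $(1+o(1))k/\sqrt{1+\delta}$.
\item If $\mu<k^{-1-\delta}$, the second term of $h$ bounds the contribution by $O((\mu/\epsilon)\log u_0)=O(k^{1-\delta})$.
\end{itemize}
Either way, $n\asymp k$ points remain for each tail outside $I$. There $W_\mu\le e^{g(x)}\overline W$, and Lemma~\ref{lem:grid}(b) adds
\[
O\big(e^{-(1-\epsilon)(c+2L)}+e^{-\ell'}/\mu\big)/k^2=O(e^{-c-L}/k^2)=o(e^{-c}g(x)),
\]
because $e^{-L}\le c$ and $g(x)\asymp c\ell/k^2$ with $\ell\to\infty$. Therefore $c-C_k\le(1+\delta+o(1))g(x)$. If $c\to0$, this is $o(c)$, which gives the second claim.

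\medskip\noindent\emph{Case 6: $\lambda\to0$ and $z$ is bounded away from $0$.} Here $c\to0$ and $\Phi\asymp c$, so both claims follow from $C_2\ge(1-o(1))c$. By \eqref{eq:reduce}, $\int(\sqrt p-\sqrt q)^2\le2c$. Choose $T\to\infty$ with $\lambda T\to0$, and let $E=\{t\ge-T\}$. Then $Q(E^{\mathsf c})=O(c)$ and $P(E^{\mathsf c})\le e^{-T}Q(E^{\mathsf c})=o(c)$. On $E$, the inequality $e^{\lambda t}\ge1+\lambda t$ gives
\[
\lambda p+(1-\lambda)q-W_\lambda\le\lambda(p-q-qt)=O(\lambda T)(\sqrt p-\sqrt q)^2,
\]
where $qt=0$ if $q=0$. Thus $\lambda P(E)+(1-\lambda)Q(E)\le e^{-c}+o(c)$. Since $P(E)=1-o(c)$, we get $Q(E)\le1-(1-o(1))c$. The partition $\{E,E^{\mathsf c}\}$ with $\mu=\max\{\lambda,T^{-1/2}\}$ now yields
\[
e^{-C_2}\le Q(E)^{1-\mu}+e^{-\mu T}Q(E^{\mathsf c})\le1-(1-o(1))c. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:weak}
If $c\to0$, then $\Delta(k,c)\ge(1-o(1))c(1-\tau(z))$ and $c-\Delta(k,c)\le(1+o(1))c\,\tau(z)$.
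\end{lemma}
\begin{proof}
We spread the information evenly over scales, as in the examples of \citet{Bhatt2021} and \citet{Pensia2023}. Let the probability measure $\nu$ have density $\kappa|s|^{-3}$ on $\sqrt c\le|s|\le1/L$, with its remaining mass at $0$. Choose $\kappa$ so that $\int(1-\sqrt{1-s^2})\,d\nu=1-e^{-c}$. With $N=L-2\log L$, the second moment of $\nu$ is $V=\kappa N\sim2c$. The mass away from $0$ is at most $\kappa/c\to0$, so $\nu$ is well defined. Let $X_2$ be constant and give $X_1=s$ the laws $(1\pm s)\,d\nu$. By symmetry $C_\infty=c$.

Take expectations under $\nu$, and put $J=\E\operatorname{Var}(s\mid U)\le V$. We have $A_U(\mu)=\E\,\phi_\mu(\E[s\mid U])$, where $\phi_\mu(s)=(1+s)^\mu(1-s)^{1-\mu}$. Uniformly in $\mu$ and $|s|\le1/L$, we have $-\phi_\mu''=(4+o(1))\mu(1-\mu)$. Hence
\[
1-A_U(\mu)=(2+o(1))\mu(1-\mu)(V-J),\qquad A_U(\mu)-A_{X_1}(\mu)=(2+o(1))\mu(1-\mu)J .
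\]
Also $A_{X_1}''=(4+o(1))V$, so $A_{X_1}(\mu)-e^{-c}\ge(2-o(1))(\mu-\frac12)^2J$. Since $\mu(1-\mu)+(\mu-\frac12)^2=\frac14$, it follows uniformly in $U$ that
\begin{equation}
\label{eq:J}
C(U)\le(1+o(1))\,c\,(1-J/V),\qquad c-C(U)\ge(1-o(1))\,c\,J/V .
\end{equation}

By Lemma~\ref{lem:code} we may assume that the cells are intervals. A cell that meets the support in $\pm[a,ae^d]$ contributes exactly $2\kappa\tanh(d/2)$ to $V-J=\E(\E[s\mid U]^2)$. The lengths $d$ add up to at most $N$. The cell containing $0$ contributes at most $(1+o(1))(\E|s|)^2=O(\kappa^2/c)=o(\kappa)$. Concavity of $\tanh$ gives
\[
1-J/V\le\tau\big(\tfrac N{2(k-1)}\big)+o(1/N)\sim\tau(z).
\]
Splitting that cell into $\{0\}$ and its two sides can only decrease $J$. So we also have
\[
J/V\ge1-\tau\big(\tfrac N{2(k+1)}\big)\sim1-\tau(z).
\]
For the last equivalence, the two arguments are asymptotically equal if $k\to\infty$, and both sides tend to $1$ if $k$ is bounded. Now apply \eqref{eq:J}.
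\end{proof}

\begin{lemma}
\label{lem:log}
If $k\to\infty$ and $c=O(\log k)$, then $\Delta(k,c)\ge(1-o(1))\,c(c+\log k)/(6k^2)$.
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1)$. Let $\Xi$ have density $f(\xi)\propto\xi^{-3/2}$ on $[\theta,1]$. Then $\E\Xi=\sqrt\theta$ and $(\int f^{1/3})^3=4\sqrt\theta(1-\sqrt\theta)^2$. Put
\[
\lambda=k^{\theta-1},\qquad\ell=c+\log(\theta/\lambda),\qquad M=\ell/\lambda=o(k).
\]
Let $w$ be the law of a variable $t$ that equals $-M\Xi$ with probability $m$ and equals $c$ otherwise. Choose $m$ so that $\E t=0$. Then $m\le c/(M\sqrt\theta)$, with asymptotic equality.

The measure $e^{-c+(1-\lambda)t}dw$ has mass at most $1$ because $t\le c$. Once $\ell\ge1+c$, the measure $e^{-c-\lambda t}dw$ has mass at most
\[
e^{-c}(1+me^\ell)\le e^{-c}+c/(1+c)\le1 .
\]
Complete each to a probability measure with an atom of its own. Let these be the laws of $X_1$, and let $X_2$ be constant. With $\eta=\mu-\lambda$ we have $A_{X_1}(\mu)=e^{-c}\E e^{\eta t}$, so $C_\infty=c$. We bound $A_U(\mu)$ from below for every $\mu$ and every $k$-level $U$.

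If $|\eta|M\ge\theta$, then $|\eta t|\ge\theta^2$ with probability at least $m$. So
\[
e^cA_U(\mu)-1\ge\E(e^{\eta t}-1-\eta t)\ge(e^{-\theta^2}-1+\theta^2)\,m,
\]
and $m\asymp c\lambda/\ell$ is much larger than $c\ell/k^2$.

If $|\eta|M<\theta$, then $\mu\sim\lambda$. Lemma~\ref{lem:code} and \eqref{eq:D} give
\[
e^cA_U(\mu)-1\ge me^{-2\theta}\,\frac{\mu(1-\mu)}2\,\inf\E\min_a\min\{(M\Xi+a)^2,\theta^2\},
\]
where the infimum is over $k$-point codebooks. Adding $M/\theta+2=o(k)$ codewords brings all of $[-M,0]$ within $\theta$ of the codebook. So the infimum is at least $M^2$ times the least mean squared error of a quantizer of $\Xi$ with $k+o(k)$ points. For a bounded variable with density $f$, the least mean squared error with $n$ points is asymptotic to $(\int f^{1/3})^3/(12n^2)$ \citep[Theorem 6.2]{GrafL2000}. Therefore
\[
e^cA_U(\mu)-1\ge(1-o(1))\,e^{-2\theta}(1-\sqrt\theta)^2\,\frac{c\ell}{6k^2}.
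\]
Since $\ell\ge(1-\theta-o(1))(c+\log k)$, taking logarithms and letting $\theta\to0$ finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:main}
With $\Phi$ as in \eqref{eq:Phi},
\[
\frac{\Delta(k,c)}{\Phi(k,c)}\to1\qquad\text{as }k+c+\frac1c\to\infty .
\]
As $c\to0$, moreover, $c-\Delta(k,c)\sim c\tanh(z)/z$ uniformly in $k\ge2$. In particular,
\begin{align*}
c-\Delta(k,c)&\sim(1-1/k)\,c&&\text{for fixed $k$ as }c\to\infty,\\
c-\Delta(k,c)&\sim2(k-1)\,c/\log(1/c)&&\text{for fixed $k$ as }c\to0,\\
\Delta(k,c)&\sim c\log k/(6k^2)&&\text{for fixed $c$ as }k\to\infty.
\end{align*}
For all $k\ge2$ and $c>0$, the ratio $\Delta/\Phi$ lies between two positive universal constants.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} gives $\Delta\le(1+o(1))\Phi$. Together with Lemma~\ref{lem:weak}, it also gives the statement about $c\to0$. For the lower bound on $\Delta$, we pass to subsequences and consider the two terms of $\Phi$.

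The first term is matched by Lemma~\ref{lem:basic} if $\log k=o(c)$, and by Lemma~\ref{lem:log} if $c=O(\log k)$ and $k\to\infty$. In the remaining case $k$ is bounded and $c\to0$. Then the first term is below $c/2$, while the second is asymptotic to $c$.

The second term is matched by Lemma~\ref{lem:weak} if $c\to0$, and it vanishes if $c\to\infty$. If $c$ has a positive finite limit, it is $O(k^{-2})$ and is negligible against the first.

Finally, where $k+c+1/c$ is bounded, $\Phi$ and $\Delta\in[g(c/k),c]$ are both bounded away from $0$ and $\infty$.
\end{proof}

We now drop conditional independence. For a given prior, let $R_k$ be the infimal probability of error from one observation of $(U,X_2)$, over all $k$-level quantizers. Let $R_\infty$ be the Bayes error from $(X_1,X_2)$.

\begin{theorem}
\label{thm:strict}
Let $(Y,X_1,X_2)$ have any joint law. Then $R_{k+1}<R_k$ if and only if $R_k>R_\infty$. If the two class-conditional laws of $(X_1,X_2)$ are mutually absolutely continuous, then $C_{k+1}>C_k$ if and only if $C_k<C_\infty$.
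\end{theorem}
\begin{proof}
Both conditions are necessary by data processing. Let $P,Q$ be the class-conditional laws of $(X_1,X_2)$, and put $\alpha_k(\mu)=\inf_\gamma A_{U,X_2}(\mu)$ for $\mu\in(0,1)$. Both $R_k$ and $\alpha_k(\mu)$ have the form
\[
v_k=\inf_{\gamma,a_1,\dots,a_k}\int f\big(x_1,x_2,a_{\gamma(x_1)}(x_2)\big)\,d(P+Q),\qquad f\ge0 .
\]
For $R_k$ the $a_j$ are decision rules. For $\alpha_k(\mu)$ they are real functions and $f=F_a$, as in Lemma~\ref{lem:code}.

We use the averaging argument familiar from greedy submodular optimization \citep{Nemhauser1978}. Take a $k$-level design of finite value $v$ and an $m$-level design of finite value $v'$. For each $i\le m$, form a $(k+1)$-level design that follows the second design on its $i$th cell and the first design elsewhere. These $m$ designs have total value $(m-1)v+v'$. Hence
\[
v_k-v_{k+1}\ge(v_k-v_m)/m\qquad\text{for every }m .
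\]
Let $s=dP/d(P+Q)$, and let $s_U$ be its conditional expectation given $(U,X_2)$ under $(P+Q)/2$. For fixed $\gamma$, the optimal value is $\int\phi(s_U)\,d(P+Q)$ for a continuous function $\phi$ on $[0,1]$. Martingale convergence along finite partitions generating $\sigma(X_1)$ shows that $v_m$ tends to the centralized value $v_\infty$. So $v_k>v_\infty$ implies $v_{k+1}<v_k$. This proves the first claim.

The functions $A_{U,X_2}$ are convex with values in $[0,1]$. They are therefore uniformly Lipschitz on compact subsets of $(0,1)$, and $\alpha_k$ is continuous. Mutual absolute continuity gives $\alpha_k\ge A_{X_1,X_2}\to1$ at both endpoints. So $\alpha_k(\mu)=e^{-C_k}$ for some $\mu\in(0,1)$. If $\alpha_k(\mu)>A_{X_1,X_2}(\mu)$, the previous paragraph gives $C_{k+1}>C_k$.

Otherwise there are $k$-level $U_n$ with $A_{U_n,X_2}(\mu)\to A_{X_1,X_2}(\mu)$. Here $\phi(s)=s^\mu(1-s)^{1-\mu}$ has $\phi''\le-\mu(1-\mu)$, so $s_{U_n}\to s$ in $L^2(P+Q)$. Then $A_{U_n,X_2}\to A_{X_1,X_2}$ at every point of $(0,1)$, and $C_k=C_\infty$.
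\end{proof}

\begin{rem}
Theorem~\ref{thm:main} compares black boxes with interpretable models in the worst case. With strong evidence, a black box is guaranteed half of the error exponent and a three-level model two thirds. With weak evidence, the third level doubles the guarantee.
\end{rem}

\begin{rem}
Theorems 1 and 3 of \citet{Varshney2018} need the conditions in Theorem~\ref{thm:strict}, since a binary $X_1$ is already transmitted losslessly with two levels. Their proof treats nested uniform quantizers. It also adds the Chernoff informations of the two nodes, which in general gives only an upper bound. Our arguments use neither step.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} does need conditional independence. Let $X_1$ be uniform on $\{\pm1\}^n$ and let $i$ be a uniform index, independent of each other and of $Y$. The human sees $i$ and the bit $(2Y-1)X_{1,i}$, flipped with a probability chosen to make $C_\infty=c$. Bessel's inequality gives $\E\sum_j\E[X_{1,j}\mid U]^2\le k$. Hence $A_{U,X_2}\ge1-\sqrt{k/n}$, and $C_k\to0$ as $n\to\infty$.
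\end{rem}

\section{Related Work in Distributed Detection and Quantization}

The model and the question come from \citet{Varshney2018}. Chernoff information is a long-standing design criterion for sensor quantizers; see, for example, \citet{Chamberland2003}.

The closest quantitative results are reverse data processing inequalities. \citet{Bhatt2021} treat mutual information. \citet[Corollary 3.4]{Pensia2023} show that $k$ levels preserve the squared Hellinger distance $d_h^2$ within a factor $1800\max\{1,\log(4/d_h^2)/k\}$, and they show that this order is tight. \citet{Kazemi2025} extend the result to Hellinger divergences of other orders. The geometric spacing in Cases 3 and 4 follows the idea of these papers. Those two cases use only $\int W_\lambda=e^{-c}$ and not the optimality of $\lambda$, so they also apply to the Bhattacharyya distance. With Lemma~\ref{lem:weak}, they identify the best factor in the inequality of Pensia et al.\ as $(1+o(1))z/\tanh z$ when $d_h\to0$, where $z=\log(1/d_h^2)/(2(k-1))$.

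High-rate quantization theory obtains a loss of order $k^{-2}$ for a fixed, sufficiently regular pair of scalar densities \citep{Poor1988,Benitz1989,Gupta2003}. For mutual information with a binary label, the order $k^{-2}$ even holds uniformly over distributions \citep{Kartowsky2019}. Theorem~\ref{thm:main} shows that uniformity for Chernoff information costs a factor of exactly $\log k$. Case 2 shows that this factor can arise only when the optimal order approaches $0$ or $1$.

Other work constrains the message differently. \citet{Inan2022} bound its average length in the Neyman--Pearson setting, and \citet{Tang2026} study Chernoff information under a mutual information constraint.

\section{Limitations and Conclusion}
\label{sec:conclusion}

We have determined, to first order in every asymptotic regime, how much Chernoff information a human--machine tandem can lose when the machine is limited to $k$ symbols. We have also shown that, under any dependence, one more symbol lowers the error whenever there is anything left to gain.

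One limitation is that, for a fixed pair $(k,c)$, we determine $\Delta$ only up to universal constants. Another is that the worst case ranges over all humans, and our extremal examples use an uninformative one. A particular human may enjoy a better guarantee, and our quantizers are designed with knowledge of the network. Finally, we treat two classes with known distributions, and counting levels does not measure whether a person can understand them.

\end{document}
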